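# Constant Regret When Buyers Can Wait

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the online allocation of finite inventories to $T$ buyers whose private types are drawn independently from a known finite distribution. Kerimov and Qian (2026) show that perturbed posted prices achieve constant regret in online packing and matching. Their buyers must purchase on arrival, and a buyer who can postpone her turn may gain a constant by doing so. We ask whether constant regret is compatible with this option.

It is, for arbitrary valuations over bundles. Our mechanism, *Martingale Posted Price* (`MPP`), posts one vector of item prices in each period, along with flat credits that total at most an arbitrary $\epsilon>0$. Purchasing on arrival is a strict equilibrium, and regret is bounded independently of the horizon, the inventory, and $\epsilon$.

If buyers can also foresee future arrivals, the answer depends on preferences. Constant regret remains attainable for substitutes. Any other valuation, together with suitable single-item buyers, forms a market in which item prices with $O(1/T)$ payment adjustments cannot deter waiting without $\Omega(\sqrt T)$ regret. Finally, finiteness of the type space matters. With one resource, $T/2$ units, and uniform values, deterring waiting raises the optimal regret of unadjusted prices from $\Theta(\log T)$ to $\Theta(\log^2T)$.

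## 1 Introduction

A planner who rations limited capacity over time must correct course as demand unfolds. When she relies on posted prices, each correction is a price change, and buyers can anticipate it. A traveler may watch a fare before booking, and a cloud customer may hold a job until the spot price falls. A mechanism that is to serve buyers as they arrive must therefore shape both what they buy and when they buy it.

We study this problem with $m$ non-replenishable resources and $T$ buyers who have private, quasilinear valuations over bundles. The planner commits to an anonymous pricing rule and maximizes expected welfare. Each buyer may let others go ahead of her and purchase later. We call a mechanism *wait-proof* if this never helps her.

### 1.1 The patience gap

Regret is the expected welfare lost relative to the best allocation in hindsight. With finitely many observable types, regret can be bounded independently of the horizon and inventory (Arlotto and Gurvich 2019, Bumpensanti and Wang 2020, Vera and Banerjee 2021). Kerimov and Qian (2026) obtain this guarantee with private types, for packing and matching. Their *Perturbed Posted Price* mechanism (`PPP`) posts the dual prices of a re-solved fluid program and adds a small payment adjustment.

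All of these results take the timing of purchases as given. The guarantees we know of for forward-looking buyers, which concern revenue, grow with the horizon. They are of order $\sqrt T$ for static prices (Chen et al. 2019) and polylogarithmic for monotone prices of a single product (Chen and Jasin 2024).

### 1.2 Why re-solving fails: the option to wait

Consider one resource and three equally likely values, 1, 2, and 3. Let the inventory be just below two thirds of the horizon. `PPP` posts a price near 2. If the next buyer has value 1, she declines, the inventory ratio crosses two thirds, and the price drops to about 1. Otherwise the price stays where it is. A buyer who lets one person go first thus saves about $1/3$ in expectation (Example 1).

Freezing the price does not repair this, because regret of order $\sqrt T$ returns. Making the price a martingale is not enough either. Utility is convex in prices, so fair fluctuations create an option value: a buyer can wait and purchase only after a fall. We ask:

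> *Can anonymous item prices react to demand enough to achieve constant regret, without giving any buyer a reason to wait?*

### 1.3 Mechanism and contributions

We show that they can, for every market with finitely many types (Theorem 1). We first construct an allocation rule whose sales, on every sample path, are all supported by one price vector. That vector is not known until the end. `MPP` posts its conditional expectation, slightly perturbed to break ties. The forecast can move substantially, but only within a set on which every buyer's utility is affine, so it creates no option value. A declining flat credit of arbitrarily small total size makes the incentives strict.

We then consider *ex post* wait-proofness, under which even a buyer who knows the future prefers not to wait. Item prices achieve this with constant regret when valuations are substitutes, and bundle prices do so for all valuations (Theorem 2). For item prices with adjustments of the size used by `PPP`, substitutes form a maximal domain (Theorem 3). In particular, matching and packing behave differently: the former admits constant regret, while the latter can require $\Theta(\sqrt T)$.

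Finally, in the uniform multisecretary problem, the best wait-proof prices without adjustments have regret $\Theta(\log^2 T)$ (Theorem 4).

### 1.4 Other related work

**Forward-looking buyers.** Gallien (2006) and Board and Skrzypacz (2016) design revenue-maximizing mechanisms for a single product. Chen and Farias (2018) restrict the price process so that buyers purchase immediately, and obtain a constant-factor guarantee. We follow this approach. The closest additive guarantee is that of Chen and Jasin (2024), whose objective and demand model differ from ours. To our knowledge, no constant-regret guarantee was known for posted prices that deter waiting.

**Constant-regret allocation.** Following the largest component of a re-solved plan is the idea of Vera and Banerjee (2021). The tendency of such rules to remain near one basis appears in Arlotto and Gurvich (2019) and Vera et al. (2025). Using a vanishing perturbation to steer indifferent buyers is taken from Kerimov and Qian (2026). Akan and Ata (2009) characterize optimal bid prices as martingales in a fluid model without timing incentives.

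**Substitutes and ascending prices.** The lattice of Walrasian prices and the maximal-domain viewpoint come from Gul and Stacchetti (1999), building on Kelso and Crawford (1982). We use the characterization of substitutes in Ausubel and Milgrom (2002) and the geometry of demand in Baldwin and Klemperer (2019). In our lower bound, a Walrasian equilibrium of the fluid market exists. The difficulty is that the planner learns too late which prices clear the realized market.

**Notation.** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $e_i$ for a unit vector. The symbols $\wedge$ and $\vee$ denote componentwise minimum and maximum.

## 2 Model

We use the model of Kerimov and Qian (2026) and add the option to wait. Periods count down from $t=T$ to $t=1$.

### 2.1 Model primitives

**Resources.** The inventory at the start of period $t$ is $b_t\in\mathbb Z_+^m$, with $b_T=b$. The vector $b_0$ is left unsold. Bundles form a finite set $\mathcal S\subset\mathbb Z_+^m$ containing $0,e_1,\dots,e_m$. Let $d=\max_{a\in\mathcal S}\|a\|_\infty$.

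**Buyers.** The types $j_T,\dots,j_1\in[n]$ are private and independent, with known probabilities $p_j\ge p_{\min}>0$. Type $j$ is risk neutral and has valuation $v_j:\mathcal S\to[0,v_{\max}]\cup\{-\infty\}$, with $v_j(0)=0$. For $\lambda\in\mathbb R_+^m$, define
$$u_j(\lambda)=\max_{a\in\mathcal S}\{v_j(a)-\lambda^\top a\}\in[0,v_{\max}],$$
and let $D_j(\lambda)$ be the set of maximizers. Put $\bar\lambda=v_{\max}+1$. Lowering a price that exceeds $\bar\lambda$ to $\bar\lambda$ changes no demand set. A *market* consists of $\mathcal S$, the valuations, and their probabilities.

### 2.2 Wait-proof posted-price mechanisms

In period $t$, an *item-price mechanism* posts $\lambda_t\in\mathbb R^m_+$ and an adjustment function $y_t$, based on the public history. The buyer chooses a lottery $\sigma$ over the bundles $a\le b_t$, pays for the realized bundle $a_t$, and receives $y_t(\sigma)$. The menu is worth
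$$U_j(t)=\max_\sigma\Big\{\sum_a\sigma_a\big(v_j(a)-\lambda_t^\top a\big)+y_t(\sigma)\Big\}$$
to type $j$. The mechanism is *plain* if $y_t\equiv0$. It is *$\epsilon$-adjusted* if $\|y_t\|_\infty\le\epsilon/T$ for all $t$, as is the case for `PPP`. Let $\mathcal H_t$ be the public history, including the period-$t$ menu.

**Definition 1** (Wait-proofness). A mechanism is *wait-proof* if $\mathbb E[U_j(t-1)\mid\mathcal H_t]\le U_j(t)$ for all $j$ and $t\ge2$. It is *ex post wait-proof* if $U_j(t-1)\le U_j(t)$ almost surely. The property is *strict* if the inequalities are strict.

To interpret the definition, suppose that the buyer whose turn comes in period $t$ can step back in line without the planner's knowledge. She watches the buyers behind her purchase and returns in a period $\tau$ of her choice. Her absence does not change the law of the history up to $\tau$, and her payoff is $U_j(\tau)$. By optional stopping, wait-proofness says exactly that no such strategy is profitable when the others purchase on arrival. Ex post wait-proofness says this even if she knows what will happen.

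### 2.3 Optimality criterion

Let $\mathrm{SW}=\sum_tv_{j_t}(a_t)$ be the realized welfare when buyers purchase on arrival. Let $\mathrm{FB}$ be the largest welfare of a feasible allocation to the realized types. Regret is $\mathrm{Reg}=\mathbb E[\mathrm{FB}-\mathrm{SW}]$. For every $\lambda\ge0$, weak duality gives
$$\mathrm{FB}\le\Gamma(\lambda)\triangleq\lambda^\top b+\sum_{t=1}^Tu_{j_t}(\lambda).\tag{1}$$

### 2.4 Examples

**Example 1** (`PPP` rewards waiting). Take the market of Section 1.2, with $T\ge8$, $T\equiv2\pmod3$, $b=(2T-1)/3$, and `PPP` parameter $\epsilon<T/2$. By Lemma 1 of Kerimov and Qian (2026), a partially served type sets the price. The price is her value minus $\epsilon/T$ if the fluid solution serves more than half of that type, and plus $\epsilon/T$ if it serves less than half.

The first price is therefore $2-\epsilon/T$. It is unchanged after a sale and becomes $1+\epsilon/T$ after a refusal. A buyer of value 2 or 3 gains $(1-2\epsilon/T)/3$ by waiting one period.

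**Example 2** (Some adjustment is needed). Take the introductory example of Kerimov and Qian (2026): one resource, $b=3T/4$, and equally likely values 1 and 2. Suppose that indifferent buyers decline. Then every plain wait-proof mechanism has regret $\Omega(\sqrt T)$.

Indeed, the low type's utility is a nonnegative supermartingale, so it stays at zero once it gets there. Before that time everyone buys, and afterwards no low type does. At that time, let $B$ units remain, and let $H$ count the high types among the remaining buyers, of whom there are at least $T/4$. Except with exponentially small probability, the first best serves all high types and sells out, so $\mathrm{FB}-\mathrm{SW}\ge|H-B|$. Since $H$ is conditionally binomial, $\mathbb E|H-B|=\Omega(\sqrt T)$.

## 3 Martingale Posted Price

### 3.1 Intuition from the fluid problem

We write the fluid problem in terms of behaviors that prices can induce. A *pattern* is a map $\phi:[n]\to\mathcal S$ for which some $\pi_\phi\in[0,\bar\lambda]^m$ satisfies $D_j(\pi_\phi)=\{\phi(j)\}$ for every $j$. Fix one such $\pi_\phi$ for each pattern. The map $\phi\equiv0$ is a pattern. Set
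$$\bar a_\phi=\sum_jp_j\phi(j),\qquad\bar v_\phi=\sum_jp_jv_j(\phi(j)).$$
Ties occur only on finitely many hyperplanes. By continuity,
$$\max_\phi\{\bar v_\phi-\lambda^\top\bar a_\phi\}=\sum_jp_ju_j(\lambda)\qquad\text{for all }\lambda\ge0.\tag{2}$$

For $(b,t)\in\mathbb R_+^{m+1}$, the fluid problem divides the remaining time among patterns:
$$\max_{x\ge0}\ \sum_\phi\bar v_\phi x_\phi\quad\text{subject to}\quad\sum_\phi\bar a_\phi x_\phi\le b,\qquad\sum_\phi x_\phi=t.\tag{3}$$
Append slack variables to $x$, so that the constraints read $Mx=(b,t)$. Let the *plan* $x(b,t)$ be the lexicographically largest optimal solution.

For a set $K$ of patterns, define its *supporting prices*
$$\Lambda(K)=\{\lambda\ge0:\ \phi(j)\in D_j(\lambda)\text{ for all }\phi\in K,\ j\in[n]\}.$$
This is a polyhedron, and it shrinks as $K$ grows. If $K$ is nonempty, every $u_j$ is affine on it. Our aim is to keep the set of all patterns used so far supportable.

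**Lemma 1** (Structure of the plan).

1. *The plan has at most $m+1$ positive coordinates.*
2. *If $x'\ge0$ has support contained in that of $x(b,t)$, then $x'=x(Mx')$.*
3. *The plan is $\kappa$-Lipschitz in the sup norm, for a constant $\kappa\ge1$ that depends only on the market.*
4. *For $t>0$, every optimal dual price $\lambda$ of (3) belongs to $\Lambda(\{\phi:x_\phi(b,t)>0\})$ and satisfies $\lambda^\top b\le tv_{\max}$.*

*Proof of Lemma 1.* The feasible region is a nonempty polytope and the plan is a vertex, which gives part 1.

For part 2, suppose that $x''\ge0$ satisfies $Mx''=Mx'$ and beats $x'$, either in the objective or in the lexicographic tie-break. Then $x(b,t)+\theta(x''-x')$ is feasible for small $\theta>0$ and beats the plan, a contradiction.

Each support that occurs indexes linearly independent columns of $M$. By part 2, the plan is linear on the closed cone generated by these columns. Finitely many such cones cover the convex domain, which gives part 3.

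By (2), the dual objective is $\lambda^\top b+t\sum_jp_ju_j(\lambda)$. Its optimal value is at most $tv_{\max}$. By complementary slackness, a pattern with $x_\phi>0$ attains the maximum in (2). Since every $p_j$ is positive, $\phi(j)\in D_j(\lambda)$ for all $j$. □

### 3.2 The Martingale Posted Price mechanism

Fix $\epsilon>0$ and set
$$\alpha=\min\Big\{1,\frac{\epsilon}{\bar\lambda T^2}\Big\},\qquad t_0=\Big\lceil(m+1)\max\Big\{\frac1{p_{\min}},\,2\kappa d+3\Big\}\Big\rceil.$$
Whenever $\Lambda(K)\neq\emptyset$, fix a point $\lambda^K\in\Lambda(K)$.

> **Mechanism 1** (`MPP`). Start with $K_{T+1}=\emptyset$. For $t=T,\dots,1$:
>
> 1. Period $t$ is *open* if all earlier periods were open, $t\ge t_0$, and $x_\phi(b_t,t)>0$ for every $\phi\in K_{t+1}$. Otherwise it is *closed*.
> 2. If it is open, choose $\phi_t$ maximizing $x_\phi(b_t,t)$, breaking ties in a fixed order. Set $K_t=K_{t+1}\cup\{\phi_t\}$ and post
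> $$\lambda_t=(1-\alpha)\mu_t+\alpha\pi_{\phi_t},\qquad\text{where }\mu_t=\mathbb E\big[\lambda^{K_1}\mid\mathcal H_t\big].$$
> 3. If it is closed, set $K_t=K_{t+1}$ and post the price $\bar\lambda$ for every resource.
> 4. In either case, offer the flat credit $y_t\equiv\alpha\bar\lambda t$.

The expectation in step 2 refers to the process in which the buyer receives $\phi_t(j_t)$ in open periods and nothing in closed periods. This process is defined without reference to prices, so the definition is not circular.

In an open period, $K_t$ lies in the support of the current plan. Hence $\Lambda(K_t)\ne\emptyset$ by Lemma 1. This set does not change after closing, so $\lambda^{K_1}$ is well defined. We next check that buyers follow the intended process.

**Proposition 1** (Buyer best response). *In an open period, $\mu_t\in\Lambda(K_t)$, and the unique best response of type $j$ is the bundle $\phi_t(j)$. Moreover,*
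$$U_j(t)=(1-\alpha)u_j(\mu_t)+\alpha u_j(\pi_{\phi_t})+\alpha\bar\lambda t.\tag{4}$$

*Proof of Proposition 1.* On every continuation, $K_t\subseteq K_1$ and so $\lambda^{K_1}\in\Lambda(K_t)$. Convexity gives $\mu_t\in\Lambda(K_t)$.

The surplus from a bundle at $\lambda_t$ is the weighted average of its surpluses at $\mu_t$ and $\pi_{\phi_t}$. The bundle $\phi_t(j)$ maximizes the first and uniquely maximizes the second. It is also in stock, because Lemma 1 gives $x_{\phi_t}(b_t,t)\ge t/(m+1)$ and therefore
$$b_t\ge\frac{t}{m+1}\,\bar a_{\phi_t}\ge\frac{t_0\,p_j}{m+1}\,\phi_t(j)\ge\phi_t(j).\qquad\square$$

In a closed period, buying nothing is the unique best response and $U_j(t)=\alpha\bar\lambda t$.

**Theorem 1** (Constant regret of `MPP`). *For every market with finitely many types and all $T$, $b$, and $\epsilon>0$, `MPP` is $\epsilon$-adjusted and strictly wait-proof, and*
$$\mathrm{Reg}(\mathtt{MPP})\le2v_{\max}\big(t_0+128\,m(m+1)^4\kappa^4d^4\big).$$
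*The bound does not depend on $T$, $b$, or $\epsilon$. If the credit is omitted, the resulting plain mechanism has the same regret when buyers purchase on arrival, and no waiting strategy gains more than $\epsilon/T^2$ in expectation.*

### 3.3 Analysis

Let $\zeta$ be the number of closed periods. The main step is to show that a pattern, once used, stays in the plan until almost the end.

**Lemma 2** (Persistence). *With $\gamma=1/(8\kappa^2(m+1)^2d^2)$, we have $\mathbb E[\zeta+1]\le t_0+2m/\gamma^2$.*

*Proof of Lemma 2.* Put $\xi_r=\bar a_{\phi_r}-\phi_r(j_r)$ in open periods and $\xi_r=0$ otherwise. These are martingale differences with $\|\xi_r\|_\infty\le d$. For $s\le t$, define $N_{t,s}=\sum_{r=s+1}^t\xi_r$, and let
$$G_t=\Big\{\max_{s\le t}\|N_{t,s}\|_\infty\le\frac{t}{2\kappa(m+1)}\Big\}.$$
The maximal Azuma–Hoeffding inequality gives $\mathbb P(G_t^c)\le2me^{-\gamma t}$.

Fix $L$ with $t_0\le L\le T$, and suppose that $G_t$ holds for all $t\ge L$. We show by induction that periods $T,\dots,L$ are open. Period $T$ is open. Suppose that periods $T,\dots,s$ are open, where $s>L$. Take $\phi\in K_s$, and let $t\ge s$ be the most recent period in which it was used. Consider
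$$x'=x(b_s,s)+\sum_{r=s+1}^te_{\phi_r}.$$
Every pattern in this sum lies in the support of $x(b_s,s)$, because period $s$ is open. Also $Mx'=(b_t+N_{t,s},t)$. Part 2 of Lemma 1 therefore gives $x'=x(b_t+N_{t,s},t)$.

The pattern $\phi$ appears in the sum at most once, and $x_\phi(b_t,t)\ge t/(m+1)$. Part 3 of Lemma 1 now gives
$$x_\phi(b_s,s)\ge x'_\phi-1\ge\frac t{m+1}-\kappa\|N_{t,s}\|_\infty-1\ge\frac{t}{2(m+1)}-1>\kappa d.$$
One period changes $(b_s,s)$ by at most $d$ in the sup norm. Hence $x_\phi(b_{s-1},s-1)>0$ for every $\phi\in K_s$, and period $s-1$ is open.

It follows that $\mathbb P(\zeta\ge L)\le2m\sum_{t\ge L}e^{-\gamma t}$ for all $L\ge t_0$. Summing over $L$ and using $\sum_{t\ge1}te^{-\gamma t}\le\gamma^{-2}$ proves the lemma. □

Because one price vector supports all sales, that vector also certifies near-optimality.

**Proposition 2** (Pathwise regret bound). *On every sample path, $\mathrm{FB}-\mathrm{SW}\le2v_{\max}(\zeta+1)$.*

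*Proof of Proposition 2.* If no period is open, then $\zeta=T$ and the claim is immediate. Otherwise, let $s=\zeta+1$ be the last open period, and let $\lambda$ be an optimal dual price at $(b_s,s)$. By Lemma 1, $\lambda\in\Lambda(K_s)$. Thus $u_{j_t}(\lambda)=v_{j_t}(a_t)-\lambda^\top a_t$ for all $t>s$. By (1),
$$\mathrm{FB}\le\sum_{t>s}v_{j_t}(a_t)+\lambda^\top b_s+\sum_{t\le s}u_{j_t}(\lambda)\le\mathrm{SW}+2sv_{\max}.\qquad\square$$

It remains to show that movements of the forecast have no option value.

**Proposition 3** (No option value). *For every $j$, the process $Y_j(t)=\mathbb 1\{t\text{ is open}\}\,u_j(\mu_t)$ is a supermartingale.*

*Proof of Proposition 3.* In an open period, $\phi_t(j)$ is demanded both at $\mu_t$ and at every possible value of $\lambda^{K_1}$. Therefore
$$u_j(\mu_t)=\mathbb E\big[v_j(\phi_t(j))-\phi_t(j)^\top\lambda^{K_1}\mid\mathcal H_t\big]=\mathbb E\big[u_j(\lambda^{K_1})\mid\mathcal H_t\big].$$
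So $Y_j$ is a nonnegative martingale that is set to zero permanently at the closing time. □

*Proof of Theorem 1.* The regret bound follows from Lemma 2 and Proposition 2. The credit satisfies $0\le y_t\le\epsilon/T$. By (4), in both open and closed periods,
$$U_j(t)=(1-\alpha)Y_j(t)+\alpha X_j(t)+\alpha\bar\lambda t\qquad\text{with }0\le X_j(t)\le v_{\max}.\tag{5}$$
Proposition 3 gives
$$\mathbb E[U_j(t-1)\mid\mathcal H_t]\le U_j(t)+\alpha v_{\max}-\alpha\bar\lambda=U_j(t)-\alpha.$$
Omitting the credit changes no bundle choice. Optional stopping for $Y_j$ then bounds the gain from any waiting strategy by $\alpha v_{\max}\le\epsilon/T^2$. □

**Remark 1.** The planner must be able to commit, since `MPP` withholds its remaining stock after closing. The forecast depends only on $(t,b_t,K_t)$ and can be found by backward recursion, but we make no claim of computational efficiency. We also do not claim that purchasing on arrival is the only equilibrium.

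## 4 Buyers Who Foresee Demand

Under `MPP`, a buyer who knew the future arrivals could still wait for a fall in prices. We now ask when this too can be prevented.

### 4.1 Ascending prices

A valuation is a *substitutes* valuation if its indirect utility is submodular on $\mathbb R^m_+$:
$$u(\lambda\wedge\lambda')+u(\lambda\vee\lambda')\le u(\lambda)+u(\lambda').$$
For sets of distinct items, this is the usual gross substitutes condition (Ausubel and Milgrom 2002). It holds for the unit-demand buyers of online matching. It fails for a buyer who has positive value only for a pair of different resources.

**Theorem 2** (Ex post wait-proofness). *Consider a market with finitely many types, and let $\epsilon>0$.*

1. *If all valuations are substitutes, there is an $\epsilon$-adjusted, strictly ex post wait-proof item-price mechanism with the regret bound of Theorem 1.*
2. *For arbitrary valuations, the same holds if the planner may post an anonymous price for each bundle.*

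*Proof of Theorem 2.* For part 1, let $\lambda,\lambda'\in\Lambda(K)$ and $\phi\in K$. The function $z\mapsto u_j(z)+z^\top\phi(j)-v_j(\phi(j))$ is nonnegative and submodular. It vanishes at $\lambda$ and $\lambda'$, and hence at $\lambda\wedge\lambda'$. Thus $\Lambda(K)$ is closed under $\wedge$. When it is nonempty, its point with the smallest coordinate sum is its least element.

Run Mechanism 1 with $\mu_t$ replaced by the least element of $\Lambda(K_t)$. The proof of Proposition 1 needs only $\mu_t\in\Lambda(K_t)$, so the allocation and regret are unchanged. Since $\Lambda(K_t)$ shrinks, $\mu_t$ never decreases, and $Y_j(t)$ never increases on any path. Equation (5) gives $U_j(t-1)\le U_j(t)-\alpha$.

For part 2, consider the bundle prices $P:\mathcal S\to\mathbb R_+$, with $P(0)=0$, that satisfy
$$v_j(\phi(j))-P(\phi(j))\ge v_j(a)-P(a)\qquad\text{for all }\phi\in K_t,\ j\in[n],\ a\in\mathcal S.$$
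This closed set contains the linear prices from $\Lambda(K_t)$ and is closed under pointwise minimum. It therefore has a least element $P_t$, which never decreases over time. In open periods, charge $(1-\alpha)P_t(a)+\alpha\pi_{\phi_t}^\top a$ for bundle $a$. The argument for part 1 then applies. □

The monotonicity in this proof holds for every sequence of choices by the other buyers. Also, since $|K_t|\le m+1$, the unperturbed price rises at most $m$ times before the market closes.

### 4.2 The limit of item prices

With complements, the set of supporting prices may have no least element. The planner must then raise one of two prices before she knows which resource will be scarce. This obstruction arises for every valuation outside the substitutes class. Call a type *single-item* if its only bundles of finite value are $0$ and one $e_i$. Such types have substitutes valuations.

**Theorem 3** (Substitutes are a maximal domain). *Let $v$ be any valuation that is not a substitutes valuation. There are a market consisting of $v$ and $3m-2$ single-item types, a constant $c>0$, and a sequence of instances $(T,b)$ with $T\to\infty$, with the following property. For each fixed $\epsilon$ and all sufficiently large $T$ in the sequence, every $\epsilon$-adjusted, ex post wait-proof item-price mechanism has regret at least $c\sqrt T$.*

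The bound allows randomized mechanisms and tie-breaking in the planner's favor. It applies, for example, to a packing market with two resources and five types. We first locate a complementarity in $v$. Write $u$ and $D$ for its indirect utility and demand.

**Lemma 3** (A complementary switch). *After relabeling resources, there are a price $\lambda^\circ$ with positive coordinates and bundles $a^+,a^-\in D(\lambda^\circ)$ with the following properties. The vector $g=a^+-a^-$ has $g_1,g_2\ge1$, and $D(\lambda^\circ)$ lies on the segment from $a^-$ to $a^+$.*

*Proof of Lemma 3.* Submodularity fails in some pair of coordinates, say 1 and 2. Thus, for some $\lambda$ and $r,s>0$,
$$u(\lambda+se_1+re_2)-u(\lambda+re_2)>u(\lambda+se_1)-u(\lambda).$$
By continuity, we may take $\lambda$ positive, with $\lambda$ and $\lambda+re_2$ lying on no hyperplane where two bundles tie. Where demand is unique, $-\partial_1u$ is the demand for resource 1. Integrating along $e_1$ yields a positive $\lambda'$ such that demand is unique at $\lambda'$ and at $\lambda'+re_2$, with less of resource 1 demanded at the latter.

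This property is open in $\lambda'$. We may therefore assume that the segment between these prices crosses tie hyperplanes transversally and one at a time. At some crossing $\lambda^\circ$, demand switches from $a^+$ to $a^-$ with $a_1^+>a_1^-$.

All bundles in $D(\lambda^\circ)$ tie along the same hyperplane, so they are collinear. Just before the crossing, the buyer takes the one containing the most of resource 2. Just after it, she takes the one containing the least. Hence $a^+$ and $a^-$ are the endpoints, and $a_2^+>a_2^-$. □

*Proof of Theorem 3.* For small $h>0$, put $\eta=h/(4\|g\|_1)$ and
$$\lambda^1=\lambda^\circ-\frac h{g_1}e_1+\frac h{g_2}e_2,\qquad\lambda^2=\lambda^\circ+\frac h{g_1}e_1-\frac h{g_2}e_2.$$
Choose $h$ so small that these prices and the values below are positive, and $D(\lambda^1)=D(\lambda^2)=D(\lambda^\circ)$. This is possible because both displacements are orthogonal to $g$.

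Type 0 has valuation $v$. Add the following single-item types for resource $i$:

- For $i\in\{1,2\}$, types $L_i$ and $H_i$ have values $\lambda_i^\circ-h/g_i$ and $\lambda_i^\circ+2h/g_i$.
- For $i\ge3$, types $L_i$, $M_i$, and $H_i$ have values $\lambda_i^\circ-\eta$, $\lambda_i^\circ$, and $\lambda_i^\circ+\eta$.

All $n=3m-1$ types are equally likely. For large integers $k$, take
$$T=4nk,\qquad b=2k(a^++a^-)+4k\sum_ie_i+2k\sum_{i\ge3}e_i.$$
Call the first $3T/4$ periods *early* and the rest *late*. Let $\mathcal T$ be the event that each type's early count and total count are within $k^{2/3}$ of their means. Then $\mathbb P(\mathcal T^c)=o(1/T)$. Implied constants depend only on the market unless $\epsilon$ is displayed.

We repeatedly use one fact about adjustments. If a feasible bundle beats every bundle in some set by at least $\delta$ in surplus, then a best response gives that set probability at most $2\epsilon/(\delta T)$. Otherwise the best pure choice would be strictly better.

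*Step 1: accounting for regret.* A *mistake* occurs when type 0 receives a bundle outside $D(\lambda^\circ)$, a type $H_i$ is not served, or a type $L_i$ with $i\ge3$ is served. Let $W$ be the number of mistakes plus the number of unsold units. Let $\ell_1$ and $\ell_2$ count the sales to $L_1$ and $L_2$, and put $Q=W+\min\{\ell_1,\ell_2\}$.

For any $\lambda\ge0$,
$$\Gamma(\lambda)-\mathrm{SW}=\lambda^\top b_0+\sum_t\big(u_{j_t}(\lambda)-v_{j_t}(a_t)+\lambda^\top a_t\big),$$
and all terms are nonnegative. At $\lambda^1$, every unsold unit, mistake, and sale to $L_2$ contributes at least a positive constant. The symmetric statement holds at $\lambda^2$. Hence, for some $c_1>0$,
$$\min\{\Gamma(\lambda^1),\Gamma(\lambda^2)\}-\mathrm{SW}\ge c_1Q.$$

Write $N_j$ for the total count of type $j$. For $i\in\{1,2\}$, define
$$R_i=(b_i-N_0a_i^--N_{H_i})/g_i.$$
Each $R_i$ has mean $2k$ and equals $2k+O(k^{2/3})$ on $\mathcal T$.

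Suppose that $\mathcal T$ holds and $R_1\ge R_2$. Give $a^+$ to $\lfloor R_2\rfloor$ buyers of type 0 and $a^-$ to the others, and serve every $H_i$. Give the rest of resource 1 to $L_1$, and the rest of each resource $i\ge3$ to $M_i$. For large $k$, there are enough units and buyers to do this. Everyone receives a bundle demanded at $\lambda^1$, and fewer than $g_2$ units remain. Thus $\mathrm{FB}\ge\Gamma(\lambda^1)-O(1)$. The case $R_2>R_1$ is symmetric, so
$$\mathrm{Reg}\ge c_1\mathbb EQ-O(1).$$
It suffices to prove $\mathbb EQ=\Omega(\sqrt T)$, and we may assume that $\mathbb EQ\le\sqrt T$.

Let $\Theta$ be the sum of $\theta$ over the type-0 buyers who receive a bundle $a^-+\theta g\in D(\lambda^\circ)$. Counting units of resources 1 and 2 gives
$$R_i=\Theta+\ell_i/g_i+O(W),\qquad i\in\{1,2\}.\tag{6}$$
Consequently, $Z=R_1-R_2$ satisfies
$$Z^+=\ell_1/g_1+O(Q),\qquad(-Z)^+=\ell_2/g_2+O(Q).\tag{7}$$

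*Step 2: one price must rise early.* Call a period *stocked* if every resource has at least $d$ units. An early stocked period *locks* resource $i\in\{1,2\}$ if $\lambda_{i,t}\ge\lambda_i^\circ-h/(2g_i)$. It is *stray* if $|\lambda_{i,t}-\lambda_i^\circ|>2\eta$ for some $i\ge3$.

The event $\mathcal T\cap\{W\le k^{2/3}\}$ has probability $1-o(1)$. On it, every early period is stocked, since otherwise about $k$ late buyers of some type $H_i$ would go unserved. On this event, (6) also gives $\Theta\le2k+O(k^{2/3})$, although about $3k$ buyers of type 0 arrive early. So at least $k/2$ of them receive a bundle in $D(\lambda^\circ)\setminus\{a^+\}$.

In a stray period, some $H_i$ prefers to decline or some $L_i$ prefers to buy, by a margin of at least $\eta$. A mistake then has conditional probability at least $1/(2n)$ for large $T$. The expected number of stray periods is therefore $O(\sqrt T)$.

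In an early stocked period that is not stray and locks neither resource,
$$g^\top(\lambda_t-\lambda^\circ)\le-h+2\eta\|g\|_1=-h/2.$$
Then $a^+$ beats every other bundle in $D(\lambda^\circ)$ by at least $h/(2g_1)$, so those bundles are chosen with probability $O(\epsilon/T)$. By Markov's inequality, stray periods and periods of this kind account for only $o(k)$ of the $k/2$ allocations, with probability $1-o(1)$. Hence some resource is locked with probability $1-o(1)$.

*Step 3: a lock cannot be undone.* If period $t$ locks resource $i$, then $U_{H_i}(t)\le5h/(2g_i)+\epsilon/T$. By ex post wait-proofness, in every later period $s$ in which resource $i$ is in stock,
$$\lambda_{i,s}\ge\lambda_i^\circ-\frac h{2g_i}-\frac{2\epsilon}T.$$
For large $T$, this exceeds the value of $L_i$ by at least $h/(4g_i)$. The conditional expected number of late sales to $L_i$ is thus $O(\epsilon)$.

The variable $Z$ is a sum of $T$ independent, identically distributed terms with mean zero and positive variance. Split it as $Z'+Z''$ over the early and late periods. By Step 2 and Chebyshev's inequality, there is a constant $A$ such that, with probability at least $1/2$, some resource is locked and $|Z'|\le A\sqrt T$.

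Condition on such an early history, and say that resource 1 is locked. The other case is symmetric. The sum $Z''$ is independent of this history. By the central limit theorem, the events $Z^+=0$ and $Z^+\ge2\sqrt T$ each have conditional probability bounded below by a positive constant. In contrast, $\ell_1$ is already determined up to $O(\epsilon)$ in conditional expectation. Therefore $|Z^+-\ell_1/g_1|$ has conditional expectation $\Omega(\sqrt T)$. Equation (7) gives $\mathbb EQ=\Omega(\sqrt T)$. □

**Remark 2** (The rate is tight). Every market has an $\epsilon$-adjusted, ex post wait-proof item-price mechanism with regret $O(\sqrt T)$. Freeze $\mu_t$ at an optimal dual price for $(b,T)$, and keep the perturbation and credit of Mechanism 1. Reserve $x_\phi\bar a_\phi$ for each pattern in the plan $x(b,T)$. Use these patterns in turn, each for $\lfloor x_\phi\rfloor$ periods or until its reserve cannot cover one of its bundles, and then close.

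Equation (5) gives the incentive claim. Positive coordinates of $\bar a_\phi$ are at least $p_{\min}$, so Doob's inequality shows that $O(\sqrt T)$ periods are lost in expectation. By Wald's identity, expected welfare is within $O(\sqrt T)$ of the value of (3). That value bounds $\mathbb E\,\mathrm{FB}$ by (1) and (2).

## 5 Extensions and Final Remarks

**A continuum of values.** With finitely many types, the price can move within the gaps between values. Without such gaps, deterring waiting changes the order of regret. Consider one resource, $b=T/2$, and unit-demand buyers with independent uniform values on $[0,1]$. Without the timing constraint, the optimal policy is a plain posted price, and its regret is $\Theta(\log T)$ (Bray 2025).

**Theorem 4** (Uniform values). *In this problem, the optimal regret among plain wait-proof mechanisms is $\Theta(\log^2T)$.*

*Proof of Theorem 4.* Let $q_t$ be the conditional probability of a sale in period $t$. The menu is worth $(v-1+q_t)^+$ to a buyer of value $v$. A nonnegative supermartingale stays at zero once it gets there. Applying this to every rational $v$ shows that wait-proofness requires $q_{t-1}\le q_t$ almost surely. This condition is also sufficient.

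Put $\rho_t=b_t/t$ and $f(b,t)=b-b^2/(2t)$, and let $w_t$ be the welfare in period $t$. Since $\mathbb E[w_t\mid\mathcal H_t]=q_t-q_t^2/2$, direct expansion gives, for $t\ge2$,
$$f(b_t,t)-\mathbb E\big[w_t+f(b_{t-1},t-1)\mid\mathcal H_t\big]=\frac{t(q_t-\rho_t)^2+q_t(1-q_t)}{2(t-1)}.\tag{8}$$
The means of uniform order statistics give $0\le f(T/2,T)-\mathbb E\,\mathrm{FB}\le1/8$.

*Upper bound.* Let $\delta_t=2\sqrt{\log t/t}$, and take $T$ large enough that $\delta_T<1/2$. Set $q_T=\rho_T+\delta_T$ and $q_t=\min\{q_{t+1},\rho_t+\delta_t\}$. Stop selling at the first period $\tau$ in which $b_\tau=0$, $q_\tau\le\rho_\tau$, or $\tau=1$. Before $\tau$, the right side of (8) is $O(\log t/t)$, and these terms sum to $O(\log^2T)$.

The terminal term $f(b_\tau,\tau)$ is at most $\tau/2$, and it is zero if $b_\tau=0$. If $q_\tau\le\rho_\tau$, let $r\ge\tau$ be the most recent period with $q_r=\rho_r+\delta_r$. The sale probability has been constant since period $r$, and sales since then have fallen short of their mean by at least $r\delta_r$. For each $r$, the maximal Hoeffding inequality bounds the probability of such a shortfall by $r^{-8}$. Hence $\mathbb Ef(b_\tau,\tau)=O(1)$.

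*Lower bound.* We may assume that $\mathrm{Reg}\le\log^2T$. Let $\theta$ be the $b$-th largest realized value. Then
$$\mathrm{FB}-\mathrm{SW}=\theta b_0+\sum_{\text{served}}(\theta-v)^++\sum_{\text{unserved}}(v-\theta)^+.$$
Since $\theta\in[0.4,0.6]$ except with exponentially small probability, $\mathbb Eb_0=O(\log^2T)$.

Let $I$ be the set of periods in $[\sqrt T,T/2]$. With probability $1-o(1)$, we have $q_t\in[1/4,3/4]$ throughout $I$. Otherwise, by monotonicity, either all values in $[1/4,1/3]$ are served in the first $T/2$ periods, or all values in $[2/3,3/4]$ are refused in the last $\lfloor\sqrt T\rfloor$ periods. Outside an event of probability $o(1)$, either outcome costs $\Omega(\sqrt T)$.

Now let $\tau$ be the first period in which $b_\tau=\tau$ or $\tau=1$, so that $\tau\le T/2$. If $b_\tau=\tau$ and $q_\tau\le3/4$, then $\mathbb E[b_0\mid\mathcal H_\tau]\ge\tau/4$. It follows that $\mathbb P(\tau\ge\sqrt T)=o(1)$.

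Fix $t\in I$. By monotonicity, the remaining sales are dominated by a binomial variable $B$ with parameters $t$ and $q_t$. Stirling's formula gives a constant $c>0$ such that, for large $t$ and all $q_t\in[1/4,3/4]$,
$$\mathbb P\big(B\le tq_t-c\sqrt{t\log t}-\sqrt t\,\big)\ge t^{-1/6}.$$
If also $q_t-\rho_t\le c\sqrt{\log t/t}$, then $\mathbb E[b_0\mid\mathcal H_t]\ge t^{1/3}$. Since $\mathbb Eb_0=O(\log^2T)$, we conclude that $q_t-\rho_t>c\sqrt{\log t/t}$ with probability $1-o(1)$, uniformly over $t\in I$.

Finally, $\rho_\tau\le1$. Weak duality at the price $1-\rho_\tau$ bounds the expected welfare from period $\tau$ onward by $f(b_\tau,\tau)$. Summing (8) over $t>\tau$ therefore gives
$$\mathrm{Reg}+\frac18\ge(1-o(1))\sum_{t\in I}\frac{c^2\log t}{2t}=\Omega(\log^2T).\qquad\square$$

**Future work.** Our forecast uses the type distribution, and we do not know whether wait-proofness and constant regret can be combined when that distribution must be learned. Theorem 3 identifies a maximal class of valuations, but it does not classify individual markets with complements. It would also be useful to determine the cost of deterring waiting with several resources and continuous values.
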